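# The Price of Untrusted Batches in Every Estimation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from users, sensors and documents arrive in batches, and an adversary may control some of them. Known guarantees in this setting cover particular problems, or classes whose empirical averages converge uniformly.

We characterize the minimax error of every estimation problem with a metric loss. Corrupting $\beta m$ out of $m$ batches is equivalent to corrupting $\beta m$ single samples and demanding failure probability $e^{-\beta^2m}$. The equivalence holds for every batch size $n$. It loses constant factors in error and sample size, and a factor $O(\log(1/\beta))$ in the corruption count and the exponent. Hence batches reduce the effective contamination of every problem from $\beta$ to about $\beta/\sqrt n$, even when there are too few samples to learn the distribution.

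Our estimator takes exponential time. Under the sparse LPN assumption, no polynomial-time estimator can match it, even for entropy or the expected number of distinct symbols.

## 1 Introduction

### 1.1 Motivation

Suppose that $m$ sources each report $n$ samples from a distribution $p$, and a fraction $\beta$ of the sources are adversarial. Qiao and Valiant [QV18] showed that a $k$-symbol distribution can then be learned to $L_1$ distance $\Theta(\beta/\sqrt n)$, far below the $\Theta(\beta)$ attainable without batches. Jain and Orlitsky [JO20a] came within a factor $\sqrt{\log(1/\beta)}$ of this distance in polynomial time, using only as many samples as clean data would require.

These results suggest that batches make robustness nearly free. Is that a feature of learning distributions, or a general law? We may want to test a hypothesis about $p$, or estimate its entropy, from far fewer than $k$ samples. Then $p$ cannot be learned, so the batches cannot be checked against an estimate of it.

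A coin illustrates two things the adversary can do. If heads are very rare, it can insert one head in each of its batches, which amounts to corrupting $\beta m$ single samples. If the coin is fair, it can add about $\sqrt n$ heads to each of its batches. This moves the overall frequency by $\beta/\sqrt n$, a deviation that clean data exhibit with probability about $e^{-\Theta(\beta^2m)}$.

We show that these two effects are essentially all there is, for every problem. The statistical theory of untrusted batches therefore reduces to the theory of ordinary samples. We also show that the computational theory does not.

### 1.2 Problem Formulation

An *estimation problem* consists of a family $\mathcal P$ of distributions over a domain $\mathcal X$, and a map $\theta$ from $\mathcal P$ to a space with a pseudometric $\rho$. The error of an estimate $\vartheta$ is $\rho(\vartheta,\theta(p))$. Examples are density estimation, parameter estimation in any norm, property estimation, and testing, where $\theta\in\{0,1\}$. No general bound below depends on the size of $\mathcal X$. For uncountable domains we assume, as usual, that the sets and selections involved are measurable.

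**Batches.** There are $m$ batches, each of $n$ independent samples from an unknown $p\in\mathcal P$. An adversary inspects them and replaces up to $\beta m$ batches. Let $R_B(m,n,\beta)$ be the infimum of the errors that can be guaranteed with probability $0.9$, for all $p$ and all adversaries. We assume that $\beta\le0.4$, that $\beta m$ is a positive integer, and that $mn\ge20$. Asymptotic statements ignore rounding.

The adversary of [QV18, JO20a] only supplies the bad batches and cannot delete good ones. Our upper bounds cover it, and our computational lower bound holds even against it. Those papers also let each good batch have its own distribution within $L_1$ distance $\eta$ of $p$. We take $\eta=0$ unless stated otherwise.

**Ordinary samples.** Let $d_H$ denote Hamming distance. An estimator $\hat\theta$ is *$(N,r,\epsilon)$-accurate with probability $1-\delta$* if, for every $p\in\mathcal P$, the set
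$$A_p=\{x\in\mathcal X^N:\ \rho(\hat\theta(y),\theta(p))\le\epsilon\ \text{ whenever } d_H(x,y)\le r\}$$
has $p^N(A_p)\ge1-\delta$. Let $R(N,r,K)$ be the infimum of the $\epsilon$ attainable with $\delta=e^{-K}$. This quantity involves no batches, and $R(N,0,K)$ involves no adversary.

The estimators in these definitions are deterministic. A randomized estimator can be replaced by the center of an $\epsilon$-ball containing more than half of its output distribution. This at most doubles its error and its failure probability.

### 1.3 Result Summary

Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1.** *For every estimation problem,*
$$R\Big(mn,\ \tfrac{\beta m}2,\ 1+\tfrac{\beta^2m}8\Big)\ \le\ R_B(m,n,\beta)\ \le\ 2R\Big(\big\lfloor\tfrac{mn}{20}\big\rfloor,\ C\beta m\ln\tfrac1\beta,\ C+C\beta^2m\ln\tfrac1\beta\Big).$$
*Also, $R_B(m,n,\beta)\le2R(\lfloor mn/5\rfloor,0,m+3)$.*

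The adversary controls $\beta mn$ samples, yet neither the corruption count nor the exponent on the right depends on $n$. For constant $\beta$ no logarithmic gap remains: estimation from $m$ untrusted batches is equivalent to estimation from clean data with failure probability $e^{-\Theta(m)}$.

The next corollary extends the rate of [JO20a] to all problems.

**Corollary 2.** *Let $N=\lfloor mn/20\rfloor$, and suppose that some estimator is $(N,\tau N,\epsilon)$-accurate with probability $1/2$, where*
$$\tau= C\left(\eta+\beta\sqrt{\frac{\ln(1/\beta)}n}+\sqrt{\frac{\ln(2/\delta)}{mn}}\right).$$
*Then error $2\epsilon$ is attainable from the $m$ untrusted batches with probability $1-\delta$.*

With polynomially more batches the logarithm disappears. We then get the order $\beta/\sqrt n$, which by [QV18] cannot be improved even for a coin.

**Theorem 3.** *Suppose that some estimator is $(N,\ 20\beta N/\sqrt n+\sqrt N+1,\ \epsilon)$-accurate with probability $1/2$. If $m\ge CN\ln(2mn)/\beta^2$, then $R_B(m,n,\beta)\le2\epsilon$.*

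Known results for ordinary samples now yield optimal results for batches. Define the *coverage* of a $k$-symbol distribution as $\frac1k\sum_i(1-e^{-kp_i})$. Up to $O(1/k)$, it is the expected fraction of the alphabet seen in $k$ samples.

**Corollary 4.** *Fix $\beta\in(0,0.4]$, and let the alphabet size be $k$.*

1. *For $\epsilon\le1/2$ and $n\ge C/\epsilon^2$, testing uniformity at $L_1$ distance $\epsilon$ takes $\Theta\big(1+\frac k{n^2\epsilon^4}\big)$ batches. Testing whether two distributions are equal or $\epsilon$-far, from paired samples, takes $\Theta\big(1+\frac k{n^{3/2}\epsilon^2}+\frac k{n^2\epsilon^4}\big)$ batches.*
2. *Let $n=\lfloor k^a\rfloor$ for a fixed $a\in(0,1)$. Entropy and $L_1$ distance to uniformity can be estimated to any fixed accuracy with $mn=O(k/\ln k)$ samples, the order needed without an adversary. Coverage can be estimated to within $O(1/\sqrt n)$ with $mn=O(k)$.*

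A Gaussian observation behaves like an infinitely large batch. Our argument therefore also applies to classical robust statistics.

**Theorem 5.** *Let $\mathcal P$ be any family of identity-covariance Gaussians on $\mathbb R^D$, with any $\theta$ and $\rho$. For $m\ge6$,*
$$R\big(m,0,1+\beta^2m/8\big)\ \le\ R_B(m,1,\beta)\ \le\ 2R\big(\lfloor m/6\rfloor,0,C+C\beta^2m\ln(1/\beta)\big).$$

Finally, the estimates of Corollary 4(2) cannot be obtained efficiently. Section 3 states the assumption.

**Theorem 6.** *Assume sparse LPN. For every $\beta\in(0,0.4]$ and $a\in(0,1)$ there are constants $c,t>0$ such that every polynomial-time estimator satisfies the following for all large $k$. Let $n=\lfloor k^a\rfloor$, $m\ge1/c$, and $\kappa=\max\{1,mn/k\}\le k^{1/(4t)}$. For each of entropy, distance to uniformity and coverage, some distribution and adversary force error at least $c\kappa^{-t}$ with probability at least $1/3$.*

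Thus $k/\ln k$ samples suffice statistically, but an efficient estimator has constant error even with $k$ samples. For coverage with $O(k)$ samples, the efficient and the optimal errors differ by a factor $\Omega(\sqrt n)$. Yet with sample-level corruption, simply counting distinct symbols is a robust estimator.

We leave two questions open. One is whether the logarithm in Theorem 1 can be removed without the extra batches of Theorem 3. The other is what happens for losses without a triangle inequality.

### 1.4 Comparison to Recent Results and Techniques

The most general earlier result that we know is due to Jain and Orlitsky [JO20b]. It estimates the probabilities of all sets in a class of VC dimension $V$ to within $O(\beta\sqrt{\ln(1/\beta)/n})$ from $\tilde O(V/\beta^2)$ batches. That paper and Chen, Li and Moitra [CLM20] also give efficient algorithms for structured one-dimensional distributions. Applied to the empirical distribution, Corollary 2 recovers the VC guarantee with sampling error $O(\sqrt{V/(mn)})$.

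Those filtering methods use uniform convergence over a fixed class of tests. Such convergence is unavailable in the sublinear regime of Corollary 4. Theorem 1 does not need it, and also supplies a lower bound for each problem.

Kamath et al. [KMMMU26] recently proved a statistical query lower bound for removing the factor $\sqrt{\ln(1/\beta)}$ when learning $p$. Theorem 6 shows that for properties of $p$ the gap is polynomial in $n$, and that it applies to all efficient algorithms.

Closest in spirit to Corollary 2 is the work of Ghazi et al. [GKKMMZ23]. They convert item-level private algorithms into user-level ones with a $\sqrt n$ saving. Theorem 5 generalizes the adaptive sample complexity of robust Gaussian mean testing, found up to logarithms by Canonne et al. [CHLLN23].

### 1.5 Other Related Work

Median-of-means estimators are known to provide both robustness and high confidence [LL20]. Chen, Gao and Ren [CGR18] gave a general lower bound for Huber contamination. Blanc and Valiant [BV25] proved a general equivalence between adaptive and oblivious adversaries.

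We borrow the blowing-up lemma [Mar86], the control of selection bias by relative entropy [RZ16], and sample compression [LW86]. Section 2.2 uses the intersection argument of [SCV18]. Theorem 6 combines noisy sparse equations [Fei02, Ale03] with the moment-matched priors of [VV11, WY16].

### 1.6 Preliminaries

For a product measure $P$ on $L$ coordinates and a set $A$, McDiarmid's inequality gives
$$P(A)\,P\big(d_H(X,A)\ge u\big)\le e^{-u^2/L},\qquad\text{and}\qquad E\,d_H(X,A)\le\sqrt L\ \text{ if }P(A)\ge\tfrac12.\tag{1}$$
Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. For any event $F$,
$$P(F)\le\frac{\mathrm{KL}(P\|Q)+\ln2}{\ln(1/Q(F))}.\tag{2}$$
We also use
$$\frac{(u-v)^2}{2\max\{u,v\}}\le\mathrm{kl}(u\|v)\le\frac{(u-v)^2}{v(1-v)}.\tag{3}$$

### 1.7 Organization of the Paper

Section 2 gives the estimator and proves Theorem 1. Section 3 describes the reduction behind Theorem 6. The appendices contain the remaining proofs.

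## 2 Algorithm and its Analysis

We look for a set of batches whose removal leaves a stable estimate, one that survives the removal of any $\beta m$ further batches. Any two stable estimates must be close. The difficulty is to show that the true value is stable, because the further batches may be chosen after the data are seen.

Choosing these batches takes about $\beta m\ln(1/\beta)$ nats. A union bound would require this much in the failure exponent, and would give the rate $\sqrt{\beta\ln(1/\beta)/n}$. Random subsampling reduces the cost. If a sample's chance of removal is of order $\beta$, subsampling shrinks the information in its removal by a factor $O(\beta)$. Few removed samples have a much larger chance, and we treat those as corrupted.

Let $\gamma=2\beta$, $N=\lfloor mn/20\rfloor$, and
$$\Lambda=\ln\binom m{\gamma m}+\ln\frac2\delta,\qquad K_0=10\Big(12\gamma\Lambda+\ln\frac2\delta\Big).$$
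For a set $S$ of $\gamma m$ batches, let $I(S)$ be a uniformly random ordered list of $N$ distinct sample positions outside $S$.

**Lemma 7.** *Let $p^N(A)\ge1-e^{-K_0}$. With probability at least $1-\delta$ over $x\sim p^{mn}$, every set $S$ of $\gamma m$ batches satisfies*
$$\Pr_{I(S)}\big[d_H(x_{I(S)},A)\le20\Lambda\big]>1/2.$$

We prove the lemma in Appendix A. It leads to the following estimator, which uses $\hat\theta$ as a black box.

> **Algorithm 1: Stable Subsampling**
>
> **Input:** batches $y$, fraction $\beta$, an estimator $\hat\theta$ and its error $\epsilon$.
>
> 1. For each set $S$ of $2\beta m$ batches, compute the distribution $Q_S$ of $\hat\theta(y_{I(S)})$.
> 2. Call $(S_0,\vartheta)$ *stable* if $|S_0|=\beta m$ and each $Q_S$ with $S\supseteq S_0$ has mass above $1/2$ within distance $\epsilon$ of $\vartheta$.
> 3. Return $\vartheta$ from any stable pair, or an arbitrary value if there is none.

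**Theorem 8.** *Let $\hat\theta$ be $(N,r+20\Lambda,\epsilon)$-accurate with probability $1-e^{-K_0}$. Then Algorithm 1 has error at most $2\epsilon$ with probability $1-\delta$. This holds even if the adversary also changes $r$ samples outside its batches.*

*Proof.* Suppose that the clean data $x$ satisfy Lemma 7 with $A=A_p$. Let $S^*$ be a set of $\beta m$ batches containing the adversarial ones. For $S\supseteq S^*$, the lists $y_{I(S)}$ and $x_{I(S)}$ differ in at most $r$ places. Hence $(S^*,\theta(p))$ is stable.

Given any stable $(S_0,\vartheta)$, take $S\supseteq S_0\cup S^*$. The $\epsilon$-balls around $\vartheta$ and $\theta(p)$ both have $Q_S$-mass above $1/2$, so they intersect. ∎

**Proof of Theorem 1.** The first upper bound is Theorem 8 with $r=0$ and $\delta=0.1$, since then $\Lambda=O(\beta m\ln(1/\beta))$.

For the second, redefine $I(S)$ as the first $\lfloor mn/5\rfloor$ positions outside $S$. With probability at least $1-2^me^{-m-3}>0.9$, every $x_{I(S)}$ lies in $A_p$. The same stability argument applies.

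For the lower bound, take a batch estimator with error $\epsilon$. Let $G_p$ be the set of clean datasets on which it succeeds against all replacements, so that $p^{mn}(G_p)\ge0.9$. On any dataset within $\beta m/2$ batches of $G_p$, it tolerates $\beta m/2$ corrupted samples. Apply (1) with batches as coordinates. The remaining datasets have probability at most
$$\min\{0.1,\ e^{-\beta^2m/4}/0.9\}\le\tfrac13e^{-\beta^2m/8}.\qquad∎$$

**Outline of the Proof of Theorem 3.** Subsampling averages over batches, and deleting the most extreme batches biases an average by the factor $\sqrt{\ln(1/\beta)}$. We therefore use majority votes. If the data are plausible for both $p$ and $p'$, we build a sequence close to both $A_p$ and $A_{p'}$, one sample at a time. At each step a vote shows that a suitable sample exists. Appendix B.2 has the details.

### 2.1 Extension to $\eta>0$

Couple each sample of a good batch independently with a sample from $p$, so that they differ with probability at most $\eta/2$. By Hoeffding's inequality, with probability $1-\delta/2$ the number of differences is at most
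$$r=\eta mn/2+\sqrt{mn\ln(2/\delta)}.\tag{4}$$
Theorem 8 allows these extra changes.

### 2.2 Extension to a Minority of Good Batches

Qiao and Valiant also asked what is possible when only $\alpha m$ batches are good. Let $j=\lfloor\alpha^2m/2\rfloor\ge1$.

**Proposition 9.** *Suppose that $\hat\theta$ is $(jn,0,\epsilon)$-accurate with probability $1-e^{-j\ln(em/j)-3}$. Then one can output at most $2/\alpha$ estimates such that, with probability $0.9$, one has error at most $2\epsilon$.*

*Proof.* Call $(U,\vartheta)$ feasible if $U$ has $\alpha m$ batches and $\hat\theta$ is within $\epsilon$ of $\vartheta$ on every $j$ of them. By a union bound, the good batches and $\theta(p)$ form a feasible pair with probability $0.9$.

Output a maximal family of feasible pairs whose estimates are more than $2\epsilon$ apart. Any two of their sets share fewer than $j$ batches. For $L$ such sets, Cauchy–Schwarz gives $L^2\alpha^2m\le L\alpha m+L^2\alpha^2m/2$. Hence $L\le2/\alpha$. ∎

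By (1), the hypothesis holds if $\hat\theta$ tolerates a fraction $C\sqrt{\ln(2/\alpha)/n}$ of corrupted samples with probability $1/2$.

## 3 Limits of Efficient Estimation

Let $q$ be an odd prime and $\sigma\in\mathbb F_q^d$. An *$s$-sparse equation* consists of independent uniform indices $i_1,\dots,i_s\in[d]$, independent uniform nonzero coefficients $a_1,\dots,a_s$, and a value $y$. With probability $1/2$, $y=\sum_la_l\sigma_{i_l}$. Otherwise $y$ is uniform. In the *null* case, $y$ is always uniform.

**Assumption (sparse LPN).** *For every odd prime $q$ and constant $b$ there is a constant $s\ge3$ such that polynomial-size circuits have advantage $o(1)$ in distinguishing $d^b$ independent $s$-sparse equations, for a uniform $\sigma$, from null equations.*

This is the finite-field form of the assumption of [Fei02, Ale03]. For its use in cryptography, even at vanishing noise rates, see [DIJL23].

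The secret $\sigma$ will determine which batches are bad. Index $m_0=qd$ batches by pairs $(i,v)\in[d]\times\mathbb F_q$, and call $(i,v)$ bad if $v=\sigma_i$. Let $u=1$ on bad batches and $u=-1/(q-1)$ on good ones, so that $u$ has average zero. Put $t=2s^2$.

**Lemma 10.** *For every $j\ge t$, from $O(jd)$ equations in expectation, one can generate independent uniform batches $b_1,\dots,b_j$ and a label $L\in[-1,1]$ with*
$$E[L\mid b_1,\dots,b_j]=2^{-j}\prod_lu(b_l).$$
*In the null case this expectation is zero.*

We generate the data symbol by symbol. The *column* of a symbol lists the batches in which it occurs. For a positive function $g$ on batches with average $\bar g$, define a distribution on columns of all lengths by
$$P_g(b_1,\dots,b_\ell)=\frac{e^{-\bar g}}{\ell!\,m_0^\ell}\prod_lg(b_l).$$
Under $P_g$, the numbers of occurrences in the batches are independent $\mathrm{Poisson}(g(b)/m_0)$ variables.

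For integers $|j|\le t/2$, let $z_j=j/t$ and $\nu_j=(-1)^j2^{-t}\binom t{t/2+j}$. These weights take a $t$-th finite difference, so they annihilate polynomials of degree below $t$. For $\lambda\ge4$ define the signed measure
$$W=\sum_j\nu_jP_{\lambda+z_ju}.$$

**Lemma 11.** *From $O(d)$ equations in expectation, one can efficiently sample a column from $P_{\lambda+1}+W/e$. In the null case the column has distribution $P_{\lambda+1}$.*

**Outline of the Proof of Theorem 6.** The measure $W$ involves only products of at least $t$ values of $u$. This is why we can sample with it without knowing $\sigma$. On the good batches $u$ is constant, so there $W$ merely changes the histogram of symbol probabilities. An accurate estimator notices this change, and so distinguishes the equations from null ones. Appendix C has the details.

## A Proof of Lemma 7

Let $T=mn$. If $T<160$, then $N\le7<20\Lambda$ and the claim is trivial. So let $T\ge160$.

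Suppose that the conclusion fails on an event $\mathcal E$ of probability greater than $\delta$. Draw $x$ conditioned on $\mathcal E$, and let $S=S(x)$ be a violating set. Then
$$\Pr[d_H(x_{I(S)},A)>20\Lambda]\ge1/2.\tag{5}$$
We will contradict (5).

**Step 1: forgetting the batches.** Permute the $T$ samples uniformly at random to obtain a sequence $z$. Let $M_0$ be the $\gamma T$ positions in $z$ that came from $S$.

Independently draw $J\sim\mathrm{Bin}(T,\gamma)$ conditioned on $J\ge\gamma T$. Since $\gamma T$ is an integer, it is a median of this binomial [JS68], so the conditioning event has probability at least $1/2$. Add uniformly random positions to $M_0$ to obtain a set $M$ of size $J$. We identify sets with their indicator vectors.

For unconditioned $x$ and any fixed $S$, the set $M_0$ is uniform and independent of $z$. In that case $(z,M)$ has density at most $2$ with respect to $p^T\otimes\mathrm{Bern}(\gamma)^T$. Summing over $S$ and conditioning on $\mathcal E$, the actual density is at most $2\binom m{\gamma m}/\delta=e^\Lambda$. The density of $z$ alone is at most $1/\delta$. Therefore
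$$\mathrm{KL}(P_z\|p^T)\le\ln(1/\delta),\qquad E\,\mathrm{KL}\big(P_{M|z}\,\big\|\,\mathrm{Bern}(\gamma)^T\big)\le\Lambda.$$

**Step 2: subsampling.** Let $Y_i=(1-M_i)\xi_i$, where the $\xi_i$ are independent fair bits. Put $\mu_i=\Pr[M_i=1\mid z,Y_{<i}]$. Since $Y_{<i}$ is a function of $M_{<i}$ and independent bits, the chain rule and convexity give
$$\sum_iE\,\mathrm{kl}(\mu_i\|\gamma)\le\Lambda.\tag{6}$$

Enlarge $Y$ to $Y'$ using fresh randomness. Whenever $\mu_i>2\gamma$ and $Y_i=0$, add $i$ with probability $(\mu_i-\gamma)/(1+\mu_i)$. Given $(z,Y_{<i},Y'_{<i})$, the probability that $Y_i=1$ is $(1-\mu_i)/2$. Let $a_0=(1-\gamma)/2\ge0.1$. There are two cases.

- If $\mu_i>2\gamma$, then $Y'_i=1$ with conditional probability exactly $a_0$. The probability of adding $i$ is $(\mu_i-\gamma)/2$, which by (3) is at most $2\,\mathrm{kl}(\mu_i\|\gamma)$.
- If $\mu_i\le2\gamma$, then $Y'_i=Y_i$. By (3) and $\gamma\le0.8$,
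$$\mathrm{kl}\Big(\frac{1-\mu_i}2\,\Big\|\,a_0\Big)\le\frac{(\mu_i-\gamma)^2}{1-\gamma^2}\le12\gamma\,\mathrm{kl}(\mu_i\|\gamma).$$

Combining these with (6), the chain rule and convexity,
$$E|Y'\setminus Y|\le2\Lambda,\qquad\mathrm{KL}\big(P_{z,Y'}\,\big\|\,p^T\otimes\mathrm{Bern}(a_0)^T\big)\le\ln(1/\delta)+12\gamma\Lambda.\tag{7}$$

**Step 3: conclusion.** When $|Y'|\ge N$, let $I'$ be a uniform ordered list of $N$ distinct elements of $Y'$. Under the product measure in (7), and given $|Y'|\ge N$, the list $z_{I'}$ has distribution $p^N$. By (2), (7) and the choice of $K_0$,
$$\Pr[\,|Y'|\ge N,\ z_{I'}\notin A\,]\le0.1.$$

When $|Y|\ge N$, form $I$ from $I'$ by replacing its entries outside $Y$ with random unused elements of $Y$. By symmetry $I$ is a uniform list from $Y$. Given its size, $Y$ is a uniform subset of the complement of $M_0$, and its size is independent of $x$ and the permutation. When $|Y|<N$, draw $I$ afresh outside $M_0$. Then $z_I$ has the same distribution as $x_{I(S)}$.

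Without the conditioning on $J$, the size $|Y|$ would be $\mathrm{Bin}(T,a_0)$. So the Chernoff bound gives $\Pr[|Y|<N]\le2e^{-T/80}<0.28$. By (7) and Markov's inequality, $|Y'\setminus Y|>20\Lambda$ with probability at most $0.1$.

Outside these three events, $z_{I'}\in A$ and $d_H(z_I,z_{I'})\le20\Lambda$. The probability in (5) is thus below $0.48$, a contradiction. ∎

## B Proofs of the Other Statistical Results

### B.1 Proof of Corollary 2

Apply Theorem 8 with $\delta/2$ in place of $\delta$, and with $r$ as in (4). We may assume that $\tau<1$, since otherwise a constant estimator works. In particular, $\ln(2/\delta)\le mn$.

Let $u=\sqrt{N(K_0+1)}$. By (1), the $u$-neighborhood of $A_p$ has probability at least $1-e^{-K_0}$. So the estimator is $(N,\tau N-u,\epsilon)$-accurate with that probability. Moreover,
$$\frac{u+r+20\Lambda}N=O\left(\eta+\beta\sqrt{\frac{\ln(1/\beta)}n}+\frac{\beta\ln(1/\beta)}n+\sqrt{\frac{\ln(2/\delta)}{mn}}\right).$$
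If $n\ge\ln(1/\beta)$, this is at most $\tau$, and Theorem 8 applies.

Otherwise $\beta\le\beta\sqrt{\ln(1/\beta)/n}$. Run the estimator on the first $N$ samples, at most $\beta mn+r$ of which are changed. Then use (1) with $u=\sqrt{N\ln(4/\delta)}$. ∎

### B.2 Proof of Theorem 3

Let $\tau=20\beta/\sqrt n$. Again we may assume that $\tau<1$.

**A vote.** Let $n'\ge n/2$ be the largest odd integer not exceeding $n$. For $f:\mathcal X\to[-1,1]$ and a batch $(x_1,\dots,x_n)$, toss $n'$ independent coins with heads probabilities $\frac12+\frac{f(x_l)-\tau}4$. Let $\psi_f$ be the probability that most are heads.

If $E_pf=0$ and the batch is clean, then
$$E\psi_f\le1/2-1.2\beta.\tag{8}$$
To see this, let $h(v)$ be the probability of a majority of heads when each coin has heads probability $v$. Then $E\psi_f=h(1/2-5\beta/\sqrt n)$. The derivative of $h$ is proportional to $(v(1-v))^{(n'-1)/2}$, so $h$ is convex on $[0,1/2]$. Also $h(1/2)=1/2$, and Hoeffding's inequality gives $h(\max\{0,1/2-2/\sqrt n\})\le0.02$. Since $5\beta\le2$, convexity yields (8).

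Majority is monotone, and it reverses when all coins are reversed. Hence
$$\psi_f+\psi_{f'}\ge1\quad\text{on any batch whose samples all satisfy }f+f'\ge2\tau.\tag{9}$$

**Regular datasets.** For a sequence $y$ of length at most $N$, let $\Phi_p(y)$ be its expected distance to $A_p$ after it is completed to length $N$ with samples from $p$. By (1), $\Phi_p(\emptyset)\le\sqrt N$. For $|y|<N$, the function
$$f_{p,y}(v)=\Phi_p(y,v)-\Phi_p(y)$$
has mean zero under $p$ and takes values in $[-1,1]$.

Call a dataset *$p$-regular* if, for every sequence $y$ of fewer than $N$ of its samples, the sum of $\psi_{f_{p,y}}$ over its batches is less than $(1/2-\beta)m$. Repeated samples are allowed in $y$.

Fix the positions of $y$, and condition on the fewer than $N\le0.1\beta m$ batches that contain them. The other batches are independent and satisfy (8). By Hoeffding's inequality, clean data violate the condition for these positions with probability at most $e^{-0.02\beta^2m}$. There are at most $(2mn)^N$ choices of positions. So clean data are $p$-regular with probability at least $0.9$.

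**The estimator.** Output $\theta(p')$ for any $p'\in\mathcal P$ that has a $p'$-regular dataset within $\beta m$ batches of the input.

Suppose that the clean data are $p$-regular. Then such a $p'$ exists, and the two regular datasets share at least $(1-2\beta)m$ batches. Let $y$ be any sequence of fewer than $N$ samples from the shared batches. By regularity, $\psi_{f_{p,y}}+\psi_{f_{p',y}}<1$ on some shared batch. By (9), that batch contains a sample $v$ with $f_{p,y}(v)+f_{p',y}(v)<2\tau$.

Starting from the empty sequence, append such a sample $N$ times. The result satisfies
$$d_H(y,A_p)+d_H(y,A_{p'})\le2\sqrt N+2\tau N.$$
So some sequence is within $\sqrt N+\tau N+1$ of both $A_p$ and $A_{p'}$. On it, $\hat\theta$ is within $\epsilon$ of both $\theta(p)$ and $\theta(p')$. ∎

### B.3 Proof of Corollary 4

With failure probability $e^{-K}$, uniformity testing takes $\Theta((\sqrt{kK}+K)/\epsilon^2)$ clean samples [DGPP18]. Closeness testing takes
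$$\Theta\big(k^{2/3}K^{1/3}/\epsilon^{4/3}+(\sqrt{kK}+K)/\epsilon^2\big)$$
samples [DGKPP21]. By Theorem 1, it is necessary and sufficient, up to constants, that $mn$ exceed these bounds with $K=\Theta(m)$. Solving for $m$ gives the first part.

For entropy and distance to uniformity, $\Theta(k/\ln k)$ clean samples are needed at small fixed accuracy [VV11]. For every fixed accuracy $\epsilon$ and exponent $\zeta>0$, there are estimators that use $N_0=\Theta(k/\ln k)$ samples, have bias at most $\epsilon$, and change by $O(N_0^{\zeta-1})$ when one sample changes [ADOS17].

Take $\zeta=a/4$ and $m=\lceil20N_0/n\rceil$. The random fluctuation of such an estimator is $O(N_0^{\zeta-1/2})$. The corruptions in Corollary 2 move it by $O(N_0^\zeta/\sqrt n)$. Both tend to zero.

For coverage, use the fraction of the alphabet seen in $k$ samples. With a fraction $\tau$ of them corrupted, its error is at most $\tau+O(1/\sqrt k)$ with probability $1/2$. Corollary 2 applies with $m=\lceil20k/n\rceil$. ∎

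### B.4 Proof of Theorem 5

The lower bound is contained in Theorem 1. For the upper bound, let $N=\lfloor m/6\rfloor$ and $\delta=0.1$, and keep $\gamma$ and $\Lambda$ as in Section 2.

We change the subsample in Algorithm 1. Let $\bar x_{-S}$ be the average of the observations outside $S$. Put $v=\bar x_{-S}+\xi$, where $\xi$ is an independent centered spherical Gaussian with variance
$$s_1^2=\frac1N-\frac1{(1-\gamma)m}\ge\frac1m.$$
Give $\hat\theta$ the list $(v+g_i-\bar g)_{i\le N}$, where the $g_i$ are independent standard Gaussians with average $\bar g$. If $v\sim\mathcal N(\mu,\mathrm{Id}/N)$, this list is a clean sample from $p=\mathcal N(\mu,\mathrm{Id})$.

By the proof of Theorem 8, it suffices to show that with probability $1-\delta$, for every $S$, the list lies in $A_p$ with probability above $1/2$. Suppose not. As in Appendix A, condition on failure and choose a violating $S(x)$.

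For fixed $S$ and unconditioned data, $w=\bar x_{-S}-\bar x$ is independent of the full average $\bar x$. It is a centered spherical Gaussian with variance $s_0^2=\gamma/((1-\gamma)m)$. Relative to this law, the actual pair $(\bar x,w)$ has density at most $e^\Lambda$, and $\bar x$ has density at most $1/\delta$.

Adding $\xi$ multiplies the relative entropy of $w$, given $\bar x$, by at most $s_0^2/(s_0^2+s_1^2)\le\gamma$. This is the decay of entropy along the Ornstein–Uhlenbeck semigroup [Gro75]. Hence
$$\mathrm{KL}\big(P_v\,\|\,\mathcal N(\mu,\mathrm{Id}/N)\big)\le\ln(1/\delta)+\gamma\Lambda.$$
If $\hat\theta$ fails with probability at most $e^{-K_0}$, then by (2) the list misses $A_p$ with probability at most $0.1$. This is a contradiction. ∎

## C Proof of Theorem 6

### C.1 Proof of Lemma 10

Keep the equations with $i_{s-1}=i_s$ and $a_{s-1}+a_s\ne0$. Each equation qualifies with probability at least $1/(2d)$. Merging its last two terms gives a correctly distributed $(s-1)$-sparse equation.

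Every $j\ge t$ is a sum of terms equal to $s$ or $s-1$. Add the corresponding $j'\le j$ independent equations. The result has $j$ independent indices and coefficients. Its value $y$ is correct with probability $2^{-j'}$, and otherwise uniform.

Draw uniform $v_l\in\mathbb F_q$, set $b_l=(i_l,v_l)$, and put
$$L=2^{j'-j}\,\mathrm{Re}\ \omega^{\,y-\sum_la_lv_l},\qquad\omega=e^{2\pi\mathrm i/q}.$$
The average of $\omega^{a(\sigma_i-v)}$ over nonzero $a$ is $u(i,v)$, and a uniform $y$ contributes zero. Both claims follow. ∎

### C.2 Proof of Lemma 11

Let $w_l=\sum_j\nu_jz_j^l$. Then $w_l=0$ for $l<t$, and $|w_l|\le2^{-l}$ for all $l$. Since $u$ has average zero,
$$W(b_1,\dots,b_\ell)=\frac{e^{-\lambda}}{\ell!\,m_0^\ell}\sum_{V\subseteq[\ell]}w_{|V|}\lambda^{\ell-|V|}\prod_{l\in V}u(b_l).$$

Draw $\ell\sim\mathrm{Poisson}(\lambda+1)$. Put each position in $V$ independently with probability $1/(\lambda+1)$. If $|V|\ge t$, fill these positions using Lemma 10 and set $L'=2^{|V|}w_{|V|}L$. Otherwise set $L'=0$. Fill all remaining positions uniformly.

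The column has distribution $P_{\lambda+1}$, and $|L'|\le1$. Each pair $(\ell,V)$ has probability $e^{-\lambda-1}\lambda^{\ell-|V|}/\ell!$. Therefore
$$E\big[L'\,\mathbf 1\{\text{column}=(b_1,\dots,b_\ell)\}\big]=W(b_1,\dots,b_\ell)/e.$$

Accept the column with probability $(1+L')/2$, and otherwise repeat. Since $W$ has total mass zero, each attempt succeeds with probability $1/2$. The accepted column has distribution $P_{\lambda+1}+W/e$, and in the null case the second term vanishes. As $E|V|=1$, the expected number of equations is $O(d)$. ∎

### C.3 Completing the Proof

**Parameters.** Fix a prime $q\ge2/\beta$, and assume $m\ge q$. Let
$$d=\lceil\max\{m,k/n\}/q\rceil,\qquad m_0=qd,\qquad\lambda=4m_0n/k\in[4\kappa,8\kappa].$$
For large $k$ we have $k\le d^{2/(1-a)}$. Take $s$ from the assumption with $b=2+2/(1-a)$, and $t=2s^2$.

**The data.** Draw the $k$ columns independently from the equal mixture of three distributions: the one in Lemma 11, $P_{\lambda-1}$, and $\sum_j|\nu_j|P_{\lambda-z_j/(q-1)}$. By Markov's inequality, $d^b$ equations suffice with probability $1-o(1)$.

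From each batch keep $n$ of its samples, chosen and ordered at random. Pad the batch arbitrarily if it is short. Order the batches $(i,v)$ by $i$, and give the first $m$ to the estimator. At most $\lceil m/q\rceil\le\beta m$ of them are bad.

**The good batches are clean.** Fix $\sigma$. On the good batches, $P_{\lambda+z_ju}$ and $P_{\lambda-z_j/(q-1)}$ induce the same distribution of counts. So the good counts can be described as follows. Each symbol $i$ draws an independent weight $U_i$, and then independent $\mathrm{Poisson}(\lambda U_i/m_0)$ counts. With $h=1/(t(q-1)\lambda)$, the weights satisfy
$$\Pr[U=1+1/\lambda]=\Pr[U=1-1/\lambda]=\frac13,\qquad\Pr[U=1-jh]=\frac{|\nu_j|+\nu_j/e}3.$$
In the null case the term $\nu_j/e$ is absent. In both cases $EU=1$ and $U\in[3/4,5/4]$.

Given the weights, the size of a good batch is Poisson with mean at least $3n$. So with probability $1-o(1)$ none is short. On that event, the good batches consist of independent samples from $p_i=U_i/\sum_lU_l$.

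The positions of the bad batches are fixed by $\sigma$. An adversary can draw their contents from their conditional distribution given $p$ and the good batches. So, up to probability $o(1)$, the estimator receives a valid instance in which no good batch has been removed.

**The property changes.** Up to a known additive constant, each of the three properties equals $\frac1k\sum_if(kp_i)$. Here $f(x)$ is $-x\ln x$, $|x-1|$ or $1-e^{-x}$, respectively. Each $f$ is Lipschitz on $[1/2,2]$. By Hoeffding's inequality, this average is within $k^{-1/3}$ of $Ef(U)$ with probability $1-o(1)$.

The values of $Ef(U)$ in the two cases differ by
$$\Delta=\frac1{3e}\Big|\sum_j\nu_jf(1-jh)\Big|.$$
For the two smooth functions, the sum has absolute value $2^{-t}h^t|f^{(t)}(x)|$ for some $x\in[1/2,2]$. On that interval $f^{(t)}$ is bounded away from zero. For $|x-1|$, the sum has absolute value $2^{1-t}h\binom{t-2}{t/2-1}$. In all three cases
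$$\Delta\ge c'\kappa^{-t}\ge c'k^{-1/4},$$
where $c'>0$ depends only on $q$ and $t$.

Suppose that a polynomial-time estimator has error below $\Delta/3$ with probability $2/3$ on every instance. Compare its output with the midpoint of the two values. This distinguishes the equations from null equations with advantage $1/3-o(1)$, in time polynomial in $d$. That contradicts the assumption, and the theorem follows with $c=\min\{c'/3,1/q\}$. ∎
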